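# The Price of Steady-State Learning for Output Regulation of Stable Non-Minimum-Phase Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines what it costs to learn an exosystem, rather than know it, when the plant is not minimum phase. The plant is a known, stable, single-input single-output linear system with no zeros in a given frequency band. The exogenous signal has at most $n$ separated harmonic modes with unknown frequencies in that band. The $L^2$ gain from measurement noise to tracking error is at least one for every regulator, and a linear regulator of order $n$ attains one if the frequencies are known. Suppose that the plant has a right half-plane zero and that gain $1+\varepsilon$ is required, with $\varepsilon$ small. We prove that every causal regulator has worst-case transient energy at least of order $n\log(1/\varepsilon)$ times the signal power. The gain can be maintained under an exponential weight only if the rate of the weight is at most of order $\varepsilon/(n\log(1/\varepsilon))$. A finite-dimensional, periodic, globally Lipschitz regulator attains both bounds without an excitation condition. Its order is $O((n/\varepsilon)\log(1/\varepsilon))$, which is optimal up to logarithmic factors among regulators whose conditioning is polynomial in $n/\varepsilon$. The logarithmic penalties and the growth of the order disappear if the frequencies are known or the plant is minimum phase.

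## I. Introduction

Output regulation asks a controller to track references and reject disturbances produced by an exosystem. The internal model principle [1] requires a robust regulator to reproduce the exosystem dynamics, so an uncertain exosystem has to be learned. This can be done with an adaptive internal model [2]. It can also be done with a generic internal model, which is a linear filter followed by a nonlinear map [3], [4].

Wang, Guay and Braatz [5], building on [6], learn this map from a Hankel matrix of filter states. For a steady-state generator of order $n$, they use $2n$ filter states and $n$ learned coefficients, and robustness to noise is one of their main motivations. Their design and its sequel [7] require a minimum-phase plant and the presence of all $n$ modes. They do not quantify how much noise the learning amplifies, or how long it takes.

For linear plants, regulation with unknown frequencies is possible without the minimum-phase property [8]. Robust designs are given in [9], [10]. Li and Weiss [11] recently recovered the asymptotic mean-square behavior of a known-frequency regulator under Gaussian noise. For linear regulators, the limitations imposed by right half-plane zeros are classical [12], and $H_\infty$ regulation with a known exosystem is understood [13]. To our knowledge, no matching upper and lower bounds have been available for the trade-off between worst-case noise gain and speed when the exosystem must be learned.

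This article provides such bounds for stable single-input single-output linear plants with no zeros in the signal band, and for separated frequencies. Let the plant have a right half-plane zero, and let the noise gain be $1+\varepsilon$ with $\varepsilon$ small.

1. The least transient energy per unit of signal power is of order $n\log(1/\varepsilon)$. The largest exponential rate at which the gain can be maintained is of order $\varepsilon/(n\log(1/\varepsilon))$. The converse bounds cover all causal regulators, and one regulator attains both (Theorems 1 and 2).
2. A polynomially conditioned regulator needs $n/\varepsilon$ states, up to logarithmic factors (Theorem 3). Overdimensioning is therefore necessary.
3. For a minimum-phase plant, the $2n$-dimensional filter of [5], with a suitable map and a linear compensator, achieves every gain above one at a fixed order and rate (Proposition 1).

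The construction uses the $H_\infty$ property of least-mean-squares filters [14], their $p$-norm version [15], and an Ingham-type estimate for paired frequencies, as in [16]. The converses use a bisection adversary, as in online learning [17], and Maurey's sparse averaging [18]. A logarithmic cost of unknown frequencies is also known in estimation under Gaussian noise [19], [20]. Here the noise is arbitrary and the regulation is exact, and the cost arises from the zero of the plant.

Section II formulates the problem and constructs the regulator. Section III contains the main results, Section IV an example, and Section V the conclusions.

**Notation:** $|\cdot|$ is the Euclidean norm and $\imath$ is the imaginary unit. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ depending only on the plant and the bandwidth $W$, and $f\asymp g$ if also $g\lesssim f$. For a given rate $a\ge0$,
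$$I_t(f)=\int_0^t \mathrm e^{2as}|f(s)|^2\,ds .$$

## II. Problem Formulation and Preliminaries

### A. System Model and Problem Formulation

Consider the plant
$$\dot x=Ax+Bu,\qquad e=Cx+d,\qquad y=e+w, \tag{1}$$
with $x\in\mathbb R^{n_x}$ and $P(s)=C(sI-A)^{-1}B$. The input $u$, tracking error $e$, measurement $y$ and noise $w\in L^2_{\rm loc}$ are scalar. The exogenous signal belongs to the class $\mathcal D$ of real signals
$$d(t)=\sum_j d_j\mathrm e^{\imath\omega_jt},\qquad |\omega_j|\le W,\qquad |\omega_j-\omega_k|\ge\Delta\ \ (j\ne k),$$
with at most $n$ terms. The frequencies, amplitudes and number of terms are unknown. The power of $d$ is $\|d\|^2=\sum_j|d_j|^2$.

The closed loop sees $d$ and $w$ only through $r=d+w$. A *regulator* is any causal map $y\mapsto u$ for which the closed loop has a unique global solution that depends causally on $r$.

**Problem 1.** Given a gain $\gamma$, a rate $a\ge0$ and a transient coefficient $\beta\ge0$, find a regulator such that, for all $d\in\mathcal D$ and all $x(0)$, the state $x$ is bounded whenever $w$ has compact support, and
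$$I_t(e)\le\gamma^2I_t(w)+\beta\big(\|d\|^2+|x(0)|^2\big)\quad\text{for all }w\text{ and }t\ge0. \tag{2}$$

*Remark 1.* Inequality (2) is an $H_\infty$ bound with a prescribed degree of stability. Throughout, "rate" and "transient" refer to (2), and not only to the noise-free response. Integration by parts shows that (2) persists when $a$ is decreased. Taking $r=0$ and adding the inequalities for $\pm d$ shows that $\gamma\ge1$.

### B. Assumptions and Steady State

**Assumption 1.** $A$ is Hurwitz, and $P(\imath\omega)\ne0$ for $|\omega|\le W$.

**Assumption 2.** $n\ge2$ and $0<\Delta\le W/n$.

The next assumption is used only for the converse bounds.

**Assumption 3 (Non-minimum phase).** $P(z)=0$ for some $z$ with $\sigma=\operatorname{Re}z>0$.

Fix $W'>W$ such that $P(\imath\omega)\neq0$ for $|\omega|\le W'$. On this band, the regulator equations $\imath\omega X=AX+BU$, $CX=1$ have the smooth solution
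$$U(\omega)=1/P(\imath\omega),\qquad X(\omega)=(\imath\omega I-A)^{-1}BU(\omega).$$
Let $x_d(t)=\sum_jd_jX(\omega_j)\mathrm e^{\imath\omega_jt}$. The desired steady state is $-x_d$, and $e=C(x+x_d)$.

### C. Generic Internal Model Design

Divide time into blocks $[t_i,t_{i+1})$ with $t_i=iT$, and write $\tau=(t-t_i)/T$ on block $i$. Set
$$a=1/T,\quad K=\lceil WT\rceil,\quad \bar K=2K+1,\quad m_0=\lceil\sqrt T\rceil,\quad D=K+m_0 .$$
The regulator contains the linear filters
$$\dot{\hat x}=A\hat x+Bu,\qquad
\dot\eta_l=\frac{\sin\pi\tau}{T}\,\mathrm e^{-\imath l\tau}(y-C\hat x),\qquad
\dot\xi_l=\mathrm e^{2\tau}\mathrm e^{-\imath l\tau}y, \tag{3}$$
for $|l|\le D$. At each $t_i$, the vector $\eta$ is copied into a register $\mu$, and then $\eta$ and $\xi$ are reset to zero. All these states start at zero, so
$$y-C\hat x=d+w+C\mathrm e^{At}x(0).$$

With $L_0$ a large universal constant, we require
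$$T\ge L_0^2,\qquad \Delta T\ge L_0,\qquad \bar K>4n,\qquad D\le W'T, \tag{4}$$
and that $a$ be less than half the stability margin of $A$.

Let $\mathcal H$ be the real Hilbert space of complex $2\pi$-periodic functions $f=\sum_m f_m\mathrm e^{\imath m\tau}$ with $\|f\|^2=\sum_m(1+m^2)|f_m|^2$. Note that $\sum_m|f_m|\le2\|f\|$. Let $\mathcal G_k\subset\mathcal H^{n_x+1}$ be the closed subspace of pairs $(f^x,f^u)$ for which $\mathrm e^{\imath k\tau}(f^x,f^u)(\tau)$, with $\tau=t/T$, solves the plant equation on $[0,T]$. Each $f\in\mathcal G=\bigoplus_{|k|\le K}\mathcal G_k$ defines a real plant trajectory on a block,
$$[f](\tau)=\operatorname{Re}\sum_k\mathrm e^{\imath k\tau}f_k(\tau).$$

Let $\psi(\lambda)=\max\{0,1-|\lambda|\}$. Let $\phi$ be smooth, supported in $(-1,2)$, and equal to one on $[0,1]$. For $d\in\mathcal D$, put $\lambda_j=\omega_jT$ and define, for $|\tau|\le\pi$,
$$f_k(d)=\sum_jd_j\,\psi(\lambda_j-k)\,\phi(\tau)\,\mathrm e^{\imath(\lambda_j-k)\tau}\big(X(\omega_j),U(\omega_j)\big).$$
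Then $f(d)\in\mathcal G$ has at most $2n$ nonzero components, and $[f(d)]^x=x_d$ on $[0,T]$. The noise-free record of the preceding block is
$$\mu_l(d)=\int_0^1\sin(\pi\tau)\,\mathrm e^{-\imath l\tau}d(T\tau-T)\,d\tau,\qquad |l|\le D.$$

**Lemma 1.** *Under Assumption 1 and (4), there is a map $\chi:\mathbb C^{2D+1}\to\mathcal G$ with Lipschitz constant $\lesssim\sqrt{\bar K}$ such that, for all $d\in\mathcal D$ and all $\mu$, the vector $f(d)-\chi(\mu)$ has at most $6n$ nonzero components and*
$$\|f(d)-\chi(\mu)\|\lesssim|\mu-\mu(d)|.$$

*Proof.* Let $d,d'\in\mathcal D$. Pair a scaled frequency of $d$ with one of $d'$ if they differ by less than $L_0/2$. Each has at most one partner. Thus $d-d'$ is a sum of clusters $b\mathrm e^{\imath\lambda t/T}+b'\mathrm e^{\imath\lambda't/T}$, where $b'=0$ and $\lambda'=\lambda$ for an unpaired frequency. The segments $[\lambda,\lambda']$ of distinct clusters are at least $L_0/2$ apart. For each cluster, put
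$$\varsigma=|b+b'|+|b'|\min\{1,|\lambda-\lambda'|\}.$$
If a map $V$ is bounded by $v$ and is $v$-Lipschitz on the segment, then
$$\|bV(\lambda)+b'V(\lambda')\|\le2v\varsigma. \tag{5}$$
Distinct clusters occupy distinct components of $\mathcal G$, so (5) gives $\|f(d)-f(d')\|^2\lesssim\sum\varsigma^2$.

Now extend the record of one cluster to all $l\in\mathbb Z$. By Parseval's identity, its squared norm is
$$2\pi\int_0^1\sin^2(\pi\tau)\,\big|b+b'\mathrm e^{\imath(\lambda'-\lambda)(\tau-1)}\big|^2d\tau\gtrsim\varsigma^2 .$$
Indeed, the variance of $\mathrm e^{\imath\delta\tau}$ under the density $2\sin^2\pi\tau$ is $\gtrsim\min\{1,\delta^2\}$. This controls the second term of $\varsigma$, and the triangle inequality then controls the first.

Two integrations by parts and (5) bound entry $l$ of this record by $c\varsigma(1+\operatorname{dist}(l,[\lambda,\lambda']))^{-2}$. Split the record into the entries at distance less than $L_0/4$ and the remaining far entries. The near parts have disjoint supports inside $|l|\le D$. Each far part has norm $O(\varsigma/L_0)$. By the Schur test, their sum has norm $O(1/L_0)(\sum\varsigma^2)^{1/2}$. For large $L_0$, it follows that
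$$\|f(d)-f(d')\|\lesssim|\mu(d)-\mu(d')|.$$

The Kirszbraun–Valentine theorem [21] states that a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. It gives $\chi_0$ with $\chi_0(\mu(d))=f(d)$ and Lipschitz constant $\lesssim1$.

For $f=\chi_0(\mu)$, let $\theta$ be the $(4n+1)$th largest of the numbers $\|f_k\|$, and set $\chi(\mu)_k=(1-\theta/\|f_k\|)_+f_k$. This shrinkage is $(1+\sqrt{\bar K})$-Lipschitz and leaves at most $4n$ nonzero components. Since $f(d)$ has at most $2n$ nonzero components, $2n\theta^2\le\|f-f(d)\|^2$. Hence $\|\chi(\mu)-f(d)\|\le2\|f-f(d)\|$. ∎

### D. Control Law and Error Dynamics

For $|k|\le K$, let $\xi^k\in\mathcal H$ have coefficients $\xi_{k+m}/(1+m^2)$ for $|m|\le m_0$, and zero otherwise. With $\kappa\in(0,1)$ to be chosen, define
$$q=2+\log\frac{\bar K}{n},\quad g=\frac\kappa q,\quad R=\Big(\sum_k\|\xi^k\|^q\Big)^{1/q},\quad \Psi=\frac g2\bar K^{-2/q}R^2 .$$
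The gradient of $\Psi$ with respect to $\xi^k$ is
$$p^k=g\bar K^{-2/q}\big(\|\xi^k\|/R\big)^{q-2}\xi^k ,$$
with $p^k=0$ if $R=0$. Put $p_l=\sum_{k+m=l}p^k_m$ and $\hat y=\operatorname{Re}\sum_lp_l\mathrm e^{\imath l\tau}$. The input $u$, together with an auxiliary signal $x^\star$, is defined by
$$(x^\star,u)=-[\chi(\mu)](\tau)-\operatorname{Re}\sum_{|l|\le D}p_l\,\mathrm e^{\imath l\tau}\big(X(l/T),U(l/T)\big). \tag{6}$$
The first term reproduces the steady state exactly from noise-free data. The second corrects, within the block, the error that noise causes in the first.

**Lemma 2.** *The map $\xi\mapsto p$ is globally Lipschitz. Within each block,*
$$\dot\Psi=\mathrm e^{2\tau}y\hat y,\qquad \Big(\sum_k\|p^k\|\Big)^2\le2g\Psi,\qquad \sum_k\|\dot p^k\|\lesssim\kappa|y|. \tag{7}$$
*If $\alpha\in\mathbb R^{\bar K}$ has at most $6n$ nonzero entries, then*
$$\sum_k\alpha_k\|\xi^k\|\lesssim|\alpha|\sqrt{n\Psi/g}. \tag{8}$$

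*Proof.* Let $\Pi$ denote truncation to $|m|\le m_0$. For $f\in\mathcal H$,
$$\langle f,\dot\xi^k\rangle=\mathrm e^{2\tau}y\operatorname{Re}\big(\mathrm e^{\imath k\tau}\Pi f(\tau)\big). \tag{9}$$
This gives the first identity in (7). Put $\rho_k=\|\xi^k\|/R$. Hölder's inequality gives $\sum\rho_k^{q-1}\le\bar K^{1/q}$ and $\sum\rho_k^{q-2}\le\bar K^{2/q}$. The first of these proves the second claim in (7).

Along any path with $\max_k\|\dot\xi^k\|\le M$, we have $|\dot R|\le\bar K^{1/q}M$ and
$$\|\dot p^k\|\le g\bar K^{-2/q}\big[(q-1)\rho_k^{q-2}+(q-2)\bar K^{1/q}\rho_k^{q-1}\big]M.$$
Thus $\sum_k\|\dot p^k\|\le2\kappa M$. This proves the Lipschitz property and, since (3) permits $M\lesssim|y|$, the third claim. Finally, the left side of (8) is at most $|\alpha|(6n)^{1/2-1/q}R$, and $(\bar K/n)^{1/q}\le\mathrm e$. ∎

On block $i$, let $h_i=f(d(t_i+\cdot))-\chi(\mu)$ be the learning error, and put
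$$\bar h=\operatorname{Re}\sum_k\mathrm e^{\imath k\tau}\,\Pi Ch^x_{i,k}(\tau).$$
Fix $t$. Let $\Psi_i$ be the value of $\Psi$ at the end of block $i$, or at time $t$ for the current block. Define
$$\mathsf H=\sum_{t_i\le t}\mathrm e^{2at_i}\|h_i\|^2,\qquad \mathsf P=\sum_{t_i\le t}\mathrm e^{2at_i}\Psi_i .$$
Lemma 1 and Bessel's inequality give $\|h_0\|\lesssim\|d\|$ and, for $i\ge1$,
$$\|h_i\|^2\lesssim\frac1T\int_{t_{i-1}}^{t_i}|w+C\mathrm e^{As}x(0)|^2ds.$$
Therefore
$$\mathsf H\lesssim\|d\|^2+T^{-1}\big(I_t(w)+|x(0)|^2\big). \tag{10}$$

**Lemma 3.** *The error has the form $e=\bar h-\hat y+\delta$, where*
$$I_t(\delta)+\mathrm e^{2at}|x(t)+x_d(t)|^2\lesssim|x(0)|^2+\kappa^2I_t(y)+n\mathsf H+\kappa\mathsf P .$$

*Proof.* Let $\tilde x=x-x^\star$, so that $\tilde x(0)=x(0)$. The regulator equations, (6) and (7) give $|\dot{\tilde x}-A\tilde x|\lesssim\kappa|y|$ within blocks. Moreover,
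$$x^\star+x_d=[h_i]^x-\operatorname{Re}\sum_lp_l\mathrm e^{\imath l\tau}X(l/T),$$
so $|x^\star+x_d|^2\lesssim n\|h_i\|^2+\kappa\Psi$. Since $x_d$ is continuous, the squared jump of $\tilde x$ at $t_{i+1}$ is $\lesssim n\|h_i\|^2+n\|h_{i+1}\|^2+\kappa\Psi_i$.

The jumps are at least one time unit apart, and $A+aI$ is uniformly Hurwitz. Variation of constants therefore bounds $I_t(\tilde x)+\mathrm e^{2at}|\tilde x(t)|^2$ by the stated right side.

Finally, $\delta=C\tilde x+C[h_i]^x-\bar h$. On block $i$, the truncation error $C[h_i]^x-\bar h$ has energy $\lesssim Tn\|h_i\|^2/m_0^2\le n\|h_i\|^2$. ∎

## III. Main Results

### A. Steady-State Learning with Nearly Unit Gain

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le\min\{1/2,\,n\Delta/W\}$. For suitable $T$ and $\kappa$, the periodic, globally Lipschitz regulator (3), (6) solves Problem 1 with $\gamma=1+\varepsilon$. Its rate, transient coefficient and order $N$ satisfy*
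$$a\asymp\frac{\varepsilon}{n\log(1/\varepsilon)},\qquad \beta\asymp n\log\frac1\varepsilon,\qquad N\lesssim\frac n\varepsilon\log\frac1\varepsilon .$$
*All states are bounded when $w$ is bounded, and*
$$|x(t)+x_d(t)|^2\lesssim\mathrm e^{-2at}\Big(I_t(w)+\beta\big(\|d\|^2+|x(0)|^2\big)\Big). \tag{11}$$

*Proof.* By (7), $\int_0^t\mathrm e^{2as}\hat yy\,ds=\mathsf P$. By (8) and (9),
$$\int_0^t\mathrm e^{2as}\bar hy\,ds\le c\sum_{t_i\le t}\mathrm e^{2at_i}\|h_i\|\sqrt{n\Psi_i/g}\le\tfrac12\mathsf P+c'\frac ng\mathsf H .$$
Since $w=y-e$,
$$e^2-w^2=2ey-y^2\le2(\bar h-\hat y)y+2\delta^2-\tfrac12y^2 .$$
Integrate with weight $\mathrm e^{2as}$, apply Lemma 3, and fix a small $\kappa$ depending only on the plant and $W$. This gives
$$I_t(e)-I_t(w)+\tfrac12\mathsf P+\tfrac14I_t(y)\le c\,\big(nq\,\mathsf H+|x(0)|^2\big).$$
By (10),
$$I_t(e)+\tfrac12\mathsf P+\tfrac14I_t(y)\le\Big(1+\frac{cnq}{T}\Big)I_t(w)+cnq\big(\|d\|^2+|x(0)|^2\big). \tag{12}$$

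Take $T=c_1n\varepsilon^{-1}\log(1/\varepsilon)$ with $c_1\ge2$. Then $q\lesssim(1+\log c_1)\log(1/\varepsilon)$ and $\Delta T\ge c_1W\log2$. For a sufficiently large constant $c_1$, all requirements on $T$ hold and $cnq/T\le\varepsilon$. This proves (2). The order is $n_x+6(2D+1)\lesssim T$.

Lemma 3, (10) and (12) give (11). If $w$ is bounded, then so are $x$, $y$ and $\hat x$, and hence so are $\eta$, $\mu$ and $\xi$. ∎

A gain near one gives tolerance to large nonlinear uncertainty.

**Corollary 1.** *In the setting of Theorem 1, let $w$ be produced by any well-posed nonlinear dynamics satisfying $I_t(w)\le(1-2\varepsilon)^2I_t(e)+c_0$ for all $t$. Then $e(t)=O(\mathrm e^{-at})$. This applies to every locally Lipschitz sensor $y=\varphi(e)$ in the sector $[2\varepsilon,\,2-2\varepsilon]$.*

*Proof.* Since $(1+\varepsilon)(1-2\varepsilon)<1$, inequality (2) bounds $I_t(e)$ and $I_t(w)$ uniformly in $t$. Apply (11). ∎

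### B. Limits on the Transient and the Rate

Let Assumption 3 hold. For a bounded real signal $d$, define
$$\zeta=-C(zI-A)^{-1}x,\qquad \zeta_d(t)=\int_t^\infty\mathrm e^{-z(s-t)}d(s)\,ds,$$
$$x^\sharp=Cx+2\sigma\zeta,\qquad d^\sharp=d-2\sigma\zeta_d .$$
The signal $x^\sharp$ depends on the past of $r$, whereas $d^\sharp$ depends on the future of $d$. Since $P(z)=0$, the difference $\tilde\zeta=\zeta-\zeta_d$ obeys $\dot{\tilde\zeta}=z\tilde\zeta+e$. Consequently,
$$|x^\sharp+d^\sharp|^2=e^2+2\sigma\frac{d}{dt}|\tilde\zeta|^2 . \tag{13}$$

The map $d\mapsto\operatorname{Re}\zeta_d$ multiplies the mode $\mathrm e^{\imath\omega t}$ by
$$\frac{\sigma-\imath\omega}{(z-\imath\omega)(\bar z-\imath\omega)},$$
whose modulus is $\asymp1$ on $[-W,W]$. We may therefore specify $d$ by prescribing $\operatorname{Re}\zeta_d$.

**Lemma 4.** *If a regulator solves Problem 1 and $x(0)=0$, then, for every $r$, every $d\in\mathcal D$ and every $t$,*
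$$I_t(x^\sharp+d^\sharp)\le\gamma^2I_t(r-d)+\beta\|d\|^2 .$$

*Proof.* Take $w=r-d$ on $[0,t]$ and $w=0$ afterwards. Then $\tilde\zeta$ is bounded, so $\tilde\zeta(t)=-\int_t^\infty\mathrm e^{-z(s-t)}e\,ds$. Hence $2\sigma|\tilde\zeta(t)|^2\le\int_t^\infty e^2ds$. Integrating (13) by parts gives
$$I_t(x^\sharp+d^\sharp)\le I_t(e)+2\sigma\mathrm e^{2at}|\tilde\zeta(t)|^2\le I_\infty(e).$$
Now apply (2). ∎

Let $d$ be a uniformly bounded random signal. Let $\mathcal F_s$, $t_-\le s\le t_+$, be an increasing, right-continuous family of finite $\sigma$-algebras that changes only at $s_1,\dots,s_m\in(t_-,t_+]$. Write
$$\operatorname{Var}_sf=\mathbb E\big|f(s)-\mathbb E[f(s)\mid\mathcal F_s]\big|^2,\qquad V(s)=\operatorname{Var}_s\zeta_d,$$
$$J_k=\mathbb E\big(\mathbb E[\operatorname{Re}\zeta_d(s_k)\mid\mathcal F_{s_k}]-\mathbb E[\operatorname{Re}\zeta_d(s_k)\mid\mathcal F_{s_k-}]\big)^2 .$$

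**Lemma 5.**
$$\int_{t_-}^{t_+}\!\mathrm e^{2as}\big(\operatorname{Var}_sd^\sharp-\operatorname{Var}_sd\big)ds\ge2\sigma\Big(\sum_k\mathrm e^{2as_k}J_k-\mathrm e^{2at_-}V(t_-)-2a\!\int_{t_-}^{t_+}\!\mathrm e^{2as}V\,ds\Big).$$

*Proof.* Between the times $s_k$, apply (13) with $x=0$ to the signal $d-\mathbb E[d\mid\mathcal F_s]$. This gives $\operatorname{Var}_sd^\sharp-\operatorname{Var}_sd=2\sigma\dot V$. At $s_k$, orthogonality of conditional expectations shows that $V$ drops by at least $J_k$. Integrate by parts and use $V(t_+)\ge0$. ∎

**Theorem 2.** *Under Assumptions 1–3, there is $\varepsilon_0>0$, depending only on the plant and $W$, such that every regulator solving Problem 1 with $\gamma=1+\varepsilon$, $0<\varepsilon\le\varepsilon_0$, satisfies*
$$\beta\gtrsim n\log\frac1\varepsilon,\qquad a\lesssim\frac{\varepsilon}{n\log(1/\varepsilon)} .$$
*In particular, Problem 1 has no solution with $\gamma=1$.*

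*Proof.* Let $\nu=\lfloor n/2\rfloor$, $\Delta_0=W/(\nu+1)\ge\Delta$, and $s_0\ge0$. For $\vartheta$ uniform on $[0,1)$, define $d\in\mathcal D$ by
$$\operatorname{Re}\zeta_d(s)=\sum_{j=1}^\nu\sin\big((j+\vartheta)\Delta_0(s-s_0)\big).$$
Then $\|d\|^2\lesssim n$ and $|\zeta_d|\lesssim n$. Parseval's identity, applied separately to the positive and negative frequencies, shows that $d^2+|\zeta_d|^2$ has mean value $\lesssim n$ on every interval of length $2\pi/\Delta_0\asymp n$.

Let $m=\lfloor\log_2(1/\varepsilon)\rfloor$. For $k=1,\dots,m$, reveal the $k$th binary digit of $\vartheta$ at the time $s_k=s_0+2^k\pi/\Delta_0$. Thus $s_m-s_0\lesssim n/\varepsilon$, and
$$\operatorname{Re}\zeta_d(s_k)=\nu\sin(2^k\pi\vartheta).$$
The conditional mean of this quantity is $0$ before digit $k$ is revealed and $\pm2\nu/\pi$ afterwards. Hence $J_k\gtrsim n^2$.

Drive the closed loop from $x(0)=0$ by $r(s)=\mathbb E[d(s)\mid\mathcal F_s]$. Then $x^\sharp(s)$ is $\mathcal F_s$-measurable, so
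$$\mathbb E|x^\sharp+d^\sharp|^2\ge\operatorname{Var}_sd^\sharp,\qquad \mathbb E|r-d|^2=\operatorname{Var}_sd .$$
Take expectations in Lemma 4 and apply Lemma 5 on $[0,s_m]$. The result is
$$n^2m\,\mathrm e^{2as_0}\lesssim\beta n+n^2+(\varepsilon+a)\int_0^{s_m}\mathrm e^{2as}\,\mathbb E\big(d^2+|\zeta_d|^2\big)ds. \tag{14}$$

By Remark 1, we may use (14) with $a=0$. For $s_0=0$, the integral is $\lesssim n^2/\varepsilon$. Thus $nm\lesssim\beta+n$, which proves the first bound for small $\varepsilon_0$.

Next suppose that $0<a\le\varepsilon/n$. Then the integral is $\lesssim n\,\mathrm e^{2as_0}/a$. Divide (14) by $\mathrm e^{2as_0}$ and let $s_0\to\infty$ to obtain $a\lesssim\varepsilon/(nm)$. If $a>\varepsilon/n$, the same argument at the rate $\varepsilon/n$ gives $m\lesssim1$, which is false for small $\varepsilon_0$.

The last assertion follows by letting $\varepsilon\to0$ in the first bound. ∎

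*Remark 2.* The frequencies in this proof depend on one unknown scalar, and the proof still applies if the regulator knows this parameterization. For this family, parametric adaptation therefore has at most a constant-factor advantage over the regulator of Theorem 1.

### C. Limits on the Order

A real state can hold arbitrarily many digits, so we account for precision when bounding the order. Consider a regulator with $N$ states, possibly time-varying and with resets at fixed times. Let $Z\in\mathbb R^{N+n_x}$ be the closed-loop state, and assume that solutions exist uniquely from every state. Call the regulator *$\Lambda$-conditioned on the horizon $H$*, with $\Lambda\ge2$, if the following hold.

1. If $x(0)=0$ and $|r|\le1$, then $|Z(t)|\le\Lambda$ for all $t$.
2. Let $Z_0,Z_0'$ be states of norm at most $\Lambda$ at a time $t_0$, and apply an input $|r'|\le1$ from $Z_0'$. Then some input $r$ applied from $Z_0$ gives $|r-r'|+|x-x'|\le\Lambda|Z_0-Z_0'|$ on $[t_0,t_0+H]$.

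The second condition holds, for a suitable $\Lambda$, if either the closed loop or the regulator alone has Lipschitz dependence on its initial state. One uses the same $r$ in the first case and the same $y$ in the second.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\varepsilon>0$ be smaller than a constant depending only on the plant and $W$. If a regulator of order $N$ solves Problem 1 with $\gamma=1+\varepsilon$, for any $a$ and $\beta$, and is $\Lambda$-conditioned on the horizon $n/\varepsilon$, then*
$$(N+n_x)\log\frac{\Lambda n}{\varepsilon}\gtrsim\frac n\varepsilon .$$
*The regulator of Theorem 1 is $\Lambda$-conditioned on this horizon with $\log\Lambda\lesssim\log(n/\varepsilon)$.*

*Proof.* Take $a=0$ and $x(0)=0$. Let $\nu=\lfloor n/2\rfloor$, $L=\lfloor c_2/\varepsilon\rfloor$, $m=\nu L$ and $H=4\pi m/W$. The constant $c_2$ will be small, and in particular $H\le n/\varepsilon$.

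*Step 1: The regulator must reject a larger class of signals.* For $b\in\{\pm1\}^m$, define an $H$-periodic signal $\bar d$ by
$$\operatorname{Re}\zeta_{\bar d}(t)=\operatorname{Re}\sum_{j=0}^{m-1}v_j\mathrm e^{\imath(m+j)Wt/(2m)},\qquad v_j=\frac\alpha m\sum_{k=1}^mb_k\mathrm e^{-2\pi\imath jk/m}.$$
Then $\operatorname{Re}\zeta_{\bar d}(4\pi k/W)=\alpha b_k$ and $\|\bar d\|\lesssim\alpha$. Choose $\alpha\asymp m^{-1/2}$ so that $\alpha\le1/2$ and $|\bar d|\le1/2$.

Split $\bar d=\sum_{l=1}^Ld^{(l)}$ according to the residue of $j$ modulo $L$. Each $Ld^{(l)}$ has at most $2\nu$ frequencies, at least $W/n$ apart, so it belongs to $\mathcal D$. Average Lemma 4 over these $L$ signals, whose mean is $\bar d$. Over whole periods, the variance about this mean has the same integral before and after applying $\sharp$, by (13). Its mean value is at most $L\|\bar d\|^2$. Hence, for every $r$ and every multiple $t$ of $H$,
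$$I_t(x^\sharp+\bar d^\sharp)\le\gamma^2I_t(r-\bar d)+c\varepsilon L\alpha^2t+O(1), \tag{15}$$
where $O(1)$ is independent of $t$.

*Step 2: Choice of the input.* Let $b$ be uniformly random, and let $\delta=\varepsilon\alpha/\Lambda$. The ball of radius $\Lambda$ contains a $\delta$-net with at most $2^{\mathsf B}$ points, where
$$\mathsf B=(N+n_x)\log_2(3\Lambda/\delta)\lesssim(N+n_x)\log(\Lambda n/\varepsilon).$$

Construct $r$ one period at a time. At the start of a period, let $Z'$ be a net point within $\delta$ of the current state. Let $\mathcal F_s$ be generated by $Z'$ and the signs revealed so far in this period, with $b_k$ revealed after time $4\pi k/W$. Run a comparison trajectory from $Z'$ with $r'(s)=\mathbb E[\bar d(s)\mid\mathcal F_s]$. The second conditioning property supplies an input $r$ with $|r-r'|+|x-x'|\le\varepsilon\alpha$. Thus $|r|\le1$, the state stays in the ball, and the construction continues.

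The comparison state $x'(s)$ is $\mathcal F_s$-measurable. Replace $(x,r)$ by $(x',r')$ in (15), using $|f+h|^2\le(1+\varepsilon)|f|^2+(1+1/\varepsilon)|h|^2$, and take expectations. This gives
$$\int_0^t\big(\operatorname{Var}_s\bar d^\sharp-\operatorname{Var}_s\bar d\big)ds\le c\varepsilon L\alpha^2t+O(1). \tag{16}$$

*Step 3: A small memory must relearn the signs in every period.* Suppose that $\mathsf B\le m/2$. Let $E_k$ be the conditional entropy, in bits, of $b_k$ given $Z',b_1,\dots,b_{k-1}$. The chain rule gives $\sum_kE_k\ge m-\mathsf B\ge m/2$. The entropy of a random sign is at most its standard deviation. Hence $J_k\ge\alpha^2E_k^2$, and $\sum_kJ_k\ge\alpha^2m/4$.

The $v_j$ are uncorrelated, with $\mathbb E|v_j|^2=\alpha^2/m$, so $V\lesssim\alpha^2$ at the start of each period. Apply Lemma 5 to every period and let $t\to\infty$ in (16). We obtain
$$m\lesssim1+\varepsilon Lm\le1+c_2m .$$
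This is false for small $c_2$ and $\varepsilon$. Therefore $\mathsf B>m/2\gtrsim n/\varepsilon$.

*Step 4: The regulator of Theorem 1.* Inequality (11) with $d=0$ and $w=r$ bounds all states by a power of $T$ when $|r|\le1$. Next feed the same $y$ to two copies of (3), (6). A horizon $n/\varepsilon\le T$ meets at most two blocks. Within a block, the differences in $\mu$ and $\xi$ are constant, and they determine the difference in $u$ up to a Lipschitz factor polynomial in $T$. The differences in $x$, $\hat x$ and $\eta$ then obey bounds of the same kind. Hence $\log\Lambda\lesssim\log T\lesssim\log(n/\varepsilon)$. ∎

### D. Known Frequencies and Minimum-Phase Plants

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(a) If the frequencies are known, a linear regulator of order at most $n$ achieves $\gamma=1$ at $a=0$. For $0<\varepsilon\le1$, it also achieves $\gamma=1+\varepsilon$ at $a=c'\varepsilon$, where $c'>0$ is independent of $\varepsilon$. In both cases, $\beta\lesssim n$.*

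*(b) If the frequencies are unknown and all zeros of $P$ lie in the open left half-plane, there is $a_0>0$ such that every $\gamma>1$ is achieved with $a=a_0$, $\beta=1$ and order at most $2n+2n_x$.*

*Proof.* (a) Use the classical low-gain regulator [22],
$$\dot\xi_j=\imath\omega_j\xi_j+y,\qquad u=-g\sum_jU(\omega_j)\xi_j,\qquad \xi(0)=0.$$
Put $\tilde x=x+g\sum_jX(\omega_j)\xi_j$, $\tilde\xi_j=d_j\mathrm e^{\imath\omega_jt}-g\xi_j$ and $S=\sum_j|\tilde\xi_j|^2/g$. Then
$$\dot{\tilde x}=A\tilde x+g\sum_jX(\omega_j)y,\qquad e^2-w^2+\dot S=2yC\tilde x-y^2 .$$
For $g=c/n$ with $c$ small, and for small $a$, it follows that
$$I_t(e)-I_t(w)+\tfrac12I_t(y)\le S(0)+c''|\tilde x(0)|^2+2a\int_0^t\mathrm e^{2as}S\,ds .$$
This proves the claim at $a=0$. For $w=0$, it also gives $y\in L^2$ from every initial state. Hence $\tilde x\in L^2$ and, by observability of the oscillators, $\tilde\xi\in L^2$. The linear error system is thus exponentially stable. The last term is therefore $O(a)\,(I_t(w)+\|d\|^2+|x(0)|^2)$, which proves the second claim.

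(b) Let $\varrho$ be the relative degree, $F(s)=(1+s/\omega_c)^{-\varrho}$, and $\hat r=y-C\hat x$ with $\hat x$ as in (3). Drive by $\hat r$ the companion-form filter of [5], with state $\eta\in\mathbb R^{2n}$ and Hurwitz characteristic polynomial $P_M$. Let $\eta_d$ be its steady state for the input $d$, and let $u_d$ be the steady-state response of $(1-F)/P$ to $d$.

The difference $\eta_d-\eta_{d'}$ obeys a linear equation with a $2n\times2n$ companion matrix $\Phi$ whose spectrum lies in $\imath[-W,W]$. Hence $u_d-u_{d'}$ is the first entry of
$$\big(P_M(1-F)/P\big)(\Phi)\,(\eta_d-\eta_{d'}).$$
These matrices $\Phi$ form a compact set, so Cauchy's formula bounds this matrix function by $O(1/\omega_c)$. The map $\eta_d\mapsto u_d$ therefore extends to an $O(1/\omega_c)$-Lipschitz map $\chi_1$.

Set $u=-(F/P)\hat r-\chi_1(\eta)$. Choose $a_0$ below the stability margins of $A$, of $P_M$ and of the zeros of $P$. The steady-state terms in $e$ cancel. What remains is $-Fw$, the response of $P$ to $u_d-\chi_1(\eta)$, and transients of weighted norm $O(\omega_c^{-1/2})(\|d\|+|x(0)|)$. As $\omega_c\to\infty$, the weighted gain of $F$ tends to one, so
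$$I_t(e)^{1/2}\le(1+o(1))I_t(w)^{1/2}+o(1)\big(\|d\|+|x(0)|\big).$$
Take $\omega_c$ large. All filters are stable, so $x$ is bounded when $w$ has compact support. ∎

## IV. A Practical Example

The classical model of a hydraulic turbine with a gate servo is
$$P(s)=\frac{1-T_ws}{(1+T_ws/2)(1+T_gs)},\qquad T_w,T_g>0 .$$
It satisfies Assumptions 1 and 3 for every $W$. Changing the numerator to $1+T_ws$ gives a minimum-phase plant with the same magnitude response. For fixed $n$, $W$ and $\Delta$, Section III gives the following requirements for noise gain $1+\varepsilon$ as $\varepsilon\to0$.

| Plant | Frequencies | Rate $a$ | Transient $\beta$ | Order $N$ |
|---|---|---|---|---|
| Minimum phase | unknown | bounded below | bounded | $\le2n+4$ |
| Turbine | known | $\ge c'\varepsilon$ | bounded | $\le n$ |
| Turbine | unknown | $\asymp\varepsilon/(n\log(1/\varepsilon))$ | $\asymp n\log(1/\varepsilon)$ | $n/\varepsilon$, up to logarithms |

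The first two rows list achievable values. The last row lists optimal values, with the order taken among polynomially conditioned regulators. By Theorem 3, a turbine regulator of fixed order can approach unit gain only if its conditioning grows at least exponentially in $1/\varepsilon$.

## V. Conclusion

For stable scalar linear plants with a right half-plane zero and separated unknown frequencies, we have determined, up to constants, the best transient and the best weighted rate compatible with noise gain $1+\varepsilon$. One finite-dimensional regulator attains both, with no assumption that any mode is excited. The required order has been determined up to logarithmic factors under polynomial conditioning.

The map $\chi$ comes from an extension theorem, and its efficient evaluation has not been studied here. The exact constants, the least order without a conditioning bound, and the corresponding laws for unstable plants or unseparated frequencies remain open.
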